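\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\renewcommand\labelenumi{\textup{(\roman{enumi})}}
\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\ga{\alpha}
\newcommand\eps{\varepsilon}
\newcommand\bbR{\mathbb R}
\newcommand\cX{\mathcal X}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\DV{\operatorname{dvar}_\ga}
\newcommand\hX{\widehat X_\ga}
\newcommand\LL{L^{\ga,2\ga}}

\title[Finite distance variance]{On the moments implied by finite distance variance in metric and Banach spaces}
\author{Claude}
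\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $0<\ga<2$. A random variable $X$ in a separable metric space has finite
$\ga$-distance variance if its distance to a fixed point lies in the Lorentz
space $\LL$. We characterize the spaces where this condition is also
necessary. For a Banach space, this happens if and only if its finite Kottman
constant $K$ satisfies $K^\ga<2$. The case of Hilbert spaces answers a question
of Janson.

At the threshold the necessary moments drop abruptly: if $K^\ga\ge2$, then
finite distance variance implies no moment of order greater than
$\max(2\ga-2,0)$. For each $\ga\in(1,2)$, a renorming of Hilbert space shows
that the exponent $2\ga-2$ is optimal. No moment at all is implied in uniformly
smooth spaces with $K^\ga>2$, or in $\ell^p$ and $L^p$ when $1<p<\infty$ and
$\ga\ge\min(p,p/(p-1))$.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

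\emph{Distance variance} is the distance covariance of a random variable with
itself. Distance covariance was defined for Euclidean spaces by Sz\'ekely,
Rizzo and Bakirov \cite{SRB} and for metric spaces by Lyons \cite{Lyons}. As
with ordinary covariance, finiteness of the two variances makes the covariance
finite, and is needed to form a correlation. We ask what this finiteness says
about the size of the variable.

Throughout, $X$ is a random variable in a separable metric space $(\cX,d)$, and
$X_1,X_2,\dots$ are independent copies of it. We fix a base point $o\in\cX$
(the origin, in a Banach space) and write $\norm x:=d(x,o)$. We use the
four-point form of the definition \cite[Definition 1.2]{Janson}, which makes
sense for every $X$.

\begin{definition}
For $\ga>0$, let $\DV(X):=\frac14\E\hX^2\in[0,\infty]$, where
\begin{equation}\label{hx}
\hX:=d(X_1,X_2)^\ga-d(X_2,X_3)^\ga+d(X_3,X_4)^\ga-d(X_4,X_1)^\ga .
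\end{equation}
\end{definition}

Janson \cite{Janson} proved, extending the case $\ga=1$ in \cite{Lyons}, that
$\DV(X)$ is finite when $\norm X$ has a moment of order $\max(\ga,2\ga-2)$, and
that no smaller order suffices in general. For $\ga\le1$ he weakened the
assumption to membership in a Lorentz space:
\begin{equation}\label{lorentz}
\norm X\in\LL,\qquad\text{that is,}\qquad
\int_0^\infty\P(\norm X>t)^2\,t^{2\ga-1}\,dt<\infty .
\end{equation}
He observed that if $\cX=\bbR$ and $\ga\le1$, then for every $X$,
\begin{equation}\label{iff}
\DV(X)<\infty\iff\norm X\in\LL,
\end{equation}
whereas in $\ell^1$, with $\ga=1$, the distance variance may be finite for
power tails of arbitrarily small index \cite[Remark 9.9]{Janson}. He asked for
the optimal Lorentz condition when $\ga>1$, tentatively suggesting $L^{\ga,2}$
for $1<\ga<2$, and whether \eqref{iff} holds in Euclidean and Hilbert spaces
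\cite[Problem 9.7, Remark 9.8, Problem 9.10]{Janson}.

For $0<\ga<2$, we find all spaces in which \eqref{iff} holds. There is only one
obstruction.

\begin{definition}\label{Dstar}
Let $\ga>0$, $N\ge2$ and $0<\eps\le\frac12$. An \emph{$(N,\eps)$-star of radius
$R$} is a set $S\subseteq\cX$ of $N$ points such that, for distinct $x,y\in S$,
\begin{equation}
\bigl|\norm x-R\bigr|\le\eps R,\qquad \bigl|d(x,y)-2^{1/\ga}R\bigr|\le\eps R.
\end{equation}
The space \emph{has large $\ga$-stars} if, for all $N$ and $\eps$, it contains
$(N,\eps)$-stars of arbitrarily large radius.
\end{definition}

For Banach spaces, this property is governed by a classical packing constant,
see \cite{Kottman,CP}.

\begin{definition}
The \emph{finite Kottman constant} $K=K_f(E)$ of a Banach space $E$ is the
supremum of all $r\ge0$ such that for every $N$ there are $x_1,\dots,x_N$ in
the closed unit ball with $\norm{x_i-x_j}\ge r$ for $i\ne j$.
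\end{definition}

Thus $K=0$ in finite dimension, and $1\le K\le2$ otherwise. The spaces with
$K<2$ are called \emph{P-convex} \cite{Kottman}.

In Section \ref{S3} we consider metric spaces and $0<\ga<2$. We show that
\eqref{lorentz} always is sufficient, and that it is necessary exactly when the
space does not have large $\ga$-stars (Theorem \ref{Tmetric}).

Section \ref{S4} contains the main result (Theorem \ref{Tbanach}), a dichotomy
for Banach spaces and $0<\ga<2$. If $K^\ga<2$, then \eqref{iff} holds, so
finite distance variance implies all moments of order less than $\ga$. If
$K^\ga\ge2$, then it implies no moment of order greater than $\max(2\ga-2,0)$.
For the standard choice $\ga=1$, this says that \eqref{iff} holds in P-convex
spaces, while in all other Banach spaces not even a logarithmic moment is
implied.

The last two sections study what remains beyond the threshold. In a uniformly
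smooth space with $K^\ga>2$, the tail of $\norm X$ may dominate any prescribed
tail (Theorem \ref{Tsmooth}). In $\ell^p$ and $L^p$, $1<p<\infty$, we pass from
\eqref{iff} to no moments at all at $\ga=\min(p,p/(p-1))$ (Theorem \ref{TLp}).
This might suggest that the exponent $2\ga-2$ is an artefact of the proof. It
is not: for each $\ga\in(1,2)$ we construct a space isomorphic to Hilbert space
in which $2\ga-2$ is exactly the order of the moment that is implied (Theorem
\ref{Topt}).

\begin{remark}
By \cite[Theorem 9.12]{Janson}, if $\DV(X)$ and $\DV(Y)$ are finite, then the
four-point and the doubly centred definitions of the distance covariance of $X$
and $Y$ give the same finite value. This therefore holds under \eqref{lorentz}
for both variables whenever $0<\ga<2$, and also for any coupling of the
heavy-tailed variables constructed below (for a common $\ga$).
\end{remark}

\section{Some notation}\label{S2}

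All Banach spaces are real and separable. A set is \emph{$r$-separated} if
distinct points in it have distance at least $r$. The law of $X$ is $\mu$. We
write $\wedge$ and $\vee$ for minimum and maximum, and $C$ for constants that
depend on $\ga$ only. Let
\begin{equation}
\beta:=(\ga-1)\vee0 .
\end{equation}
A \emph{gauge} is a non-decreasing unbounded function
$\varphi:[0,\infty)\to[0,\infty)$.

Neither \eqref{lorentz} nor having large $\ga$-stars depends on the base point.
Condition \eqref{lorentz} is equivalent to
$\E(\norm{X_1}\wedge\norm{X_2})^{2\ga}<\infty$, and thus it implies
\begin{equation}\label{tail}
t^\ga\P(\norm X\ge t)\to0\qquad\text{as }t\to\infty .
\end{equation}

For $z\in\cX$, let
\begin{equation}
G_z(x,y):=d(x,z)^\ga+d(y,z)^\ga-d(x,y)^\ga,\qquad G:=G_o,
\end{equation}
and let $\Gamma$ be the Borel set of all $z$ such that $G_z(X_1,X_2)\in L^2$.

\section{Metric spaces}\label{S3}

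Let $g(x,y)=a(x)+a(y)-d(x,y)^\ga$, where $a$ is any function. The terms with
$a$ cancel in an alternating sum around a cycle, so
\begin{equation}\label{cycle}
\hX=-g(X_1,X_2)+g(X_2,X_3)-g(X_3,X_4)+g(X_4,X_1).
\end{equation}
In particular, $\DV(X)<\infty$ if $\Gamma\ne\emptyset$. Our first lemma is a
converse. It adapts \cite[Lemma 9.4]{Janson}, where $\ga\le1$, to all $\ga$ by
letting the base point vary.

\begin{lemma}\label{Lbase}
Let $\ga>0$ and $\DV(X)<\infty$. Then $\mu(\Gamma)=1$, and
\begin{equation}\label{diff}
d(X,z)^\ga-d(X,z')^\ga\in L^2\qquad\text{for all }z,z'\in\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Write $h:=d(\cdot,z)^\ga-d(\cdot,z')^\ga$. By \eqref{hx} and Fubini's theorem,
for $\mu\times\mu$-a.e.\ $(z,z')$,
\begin{equation}\label{fub}
d(X_1,X_2)^\ga-d(X_2,z)^\ga-d(X_1,z')^\ga\in L^2 .
\end{equation}
Interchanging $X_1$ and $X_2$ and subtracting gives $h(X_1)-h(X_2)\in L^2$. If
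a sum of two independent variables is in $L^2$, then so is each of them; hence
$h(X_1)\in L^2$. Subtracting $h(X_1)$ from \eqref{fub} gives $-G_z(X_1,X_2)$,
so $z\in\Gamma$. Thus $\mu(\Gamma)=1$.

For any $z,z'\in\Gamma$ we have $h(X_1)+h(X_2)=(G_z-G_{z'})(X_1,X_2)\in L^2$,
and \eqref{diff} follows.
\end{proof}

Given $\lambda>1$, divide $\cX$ into the shells $A_0:=\{\norm x<\lambda\}$ and
$A_k:=\{\lambda^k\le\norm x<\lambda^{k+1}\}$, $k\ge1$, and let
$b_k:=\lambda^{k\ga}\mu(A_k)$.

\begin{lemma}\label{Lshell}
Let $\lambda>1$, $0<\gamma\le\ga$ and $Z_i:=1\vee\norm{X_i}$. Then
\begin{equation*}
\norm X\in\LL\iff\sum_kb_k^2<\infty\iff
\E\bigl[(Z_1\wedge Z_2)^{\ga+\gamma}(Z_1\vee Z_2)^{\ga-\gamma}\bigr]<\infty .
\end{equation*}
\end{lemma}

\begin{proof}
Within a factor $\lambda^{2\ga}$, the expectation equals
$\sum_{j,k}b_jb_k\lambda^{-\gamma|j-k|}$. This sum is at least $\sum_kb_k^2$,
and since $2b_jb_k\le b_j^2+b_k^2$, it is at most a constant times
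$\sum_kb_k^2$. This proves the second equivalence. Its special case
$\gamma=\ga$ is the first.
\end{proof}

\begin{lemma}\label{Lfind}
Let $\ga>0$. If $\DV(X)<\infty$ and $\norm X\notin\LL$, then for all $N$ and
$\eps$, the set $\Gamma$ contains $(N,\eps)$-stars of arbitrarily large radius.
\end{lemma}

\begin{proof}
The statement is unaffected by a change of base point, so by Lemma \ref{Lbase}
we may assume $o\in\Gamma$. Let $0<\delta<1$ and $\lambda:=1+\delta$. For
$k\ge1$ with $\mu(A_k)>0$, let
\begin{equation}
\theta_k:=\P\bigl(|G(X_1,X_2)|>\delta\lambda^{k\ga}\bigm|X_1,X_2\in A_k\bigr).
\end{equation}
Then $\delta^2\sum_kb_k^2\theta_k\le\E G(X_1,X_2)^2<\infty$, while
$\sum_kb_k^2=\infty$ by Lemma \ref{Lshell}. Hence $\theta_k<N^{-2}$ for
infinitely many $k$.

For such a $k$, let $R:=\lambda^k$ and sample $x_1,\dots,x_N$ independently
from $\mu(\cdot\mid A_k)$. With positive probability, they all lie in $\Gamma$
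and $|G(x_i,x_j)|\le\delta R^\ga$ for all $i\ne j$. In that case
$R\le\norm{x_i}\le(1+\delta)R$ and
\begin{equation}
(2-\delta)R^\ga\le d(x_i,x_j)^\ga\le\bigl(2(1+\delta)^\ga+\delta\bigr)R^\ga,
\qquad i\ne j.
\end{equation}
If $\delta$ is small enough in terms of $\eps$ and $\ga$, these points form an
$(N,\eps)$-star of radius $R$.
\end{proof}

For upper bounds we use the following variant of \cite[Lemma 3.2]{Janson}:
\begin{equation}\label{point}
|G(x,y)|\le C(\norm x\wedge\norm y)^{\ga-\beta}(\norm x\vee\norm y)^\beta .
\end{equation}
To see this, let $\norm x\le\norm y$ and note that
$|d(x,y)-\norm y|\le\norm x$. Hence $|d(x,y)^\ga-\norm y^\ga|$ is at most
$\norm x^\ga$ if $\ga\le1$, and at most $\ga\norm x(2\norm y)^{\ga-1}$ if
$\ga>1$.

The next construction develops the idea behind the example in $\ell^1$ in
\cite[Remark 9.9]{Janson}.

\begin{lemma}\label{Lmix}
Let $\ga>0$. For $k\ge1$, let $S_k$ be an $(N_k,\eps_k)$-star of radius $R_k$,
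where $R_1\le R_2\le\cdots$, and let $\pi_k>0$ with $\sum_k\pi_k\le1$. Let $X$
be a uniformly random point of $S_k$ with probability $\pi_k$, and let $X=o$
with the remaining probability. Then
\begin{equation}\label{mix}
\DV(X)\le C\sum_k\pi_k^2R_k^{2\ga}\Bigl(\eps_k^2+\frac1{N_k}\Bigr)
+C\sum_k\pi_kR_k^{2\beta}\sum_{j<k}\pi_jR_j^{2\ga-2\beta}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{cycle}, $\DV(X)\le4\E G(X_1,X_2)^2$. We have $G(o,\cdot)=0$. For
$x,y\in S_k$, Definition \ref{Dstar} gives $|G(x,y)|\le C\eps_kR_k^\ga$ if
$x\ne y$, and $G(x,x)\le CR_k^\ga$. This accounts for the first sum. For
$x\in S_j$ and $y\in S_k$ with $j<k$, \eqref{point} gives
$|G(x,y)|\le CR_j^{\ga-\beta}R_k^\beta$, which accounts for the second.
\end{proof}

\begin{theorem}\label{Tmetric}
Let $\cX$ be a separable metric space and let $0<\ga<2$.
\begin{enumerate}
\item If $\norm X\in\LL$, then $\DV(X)<\infty$.
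\item The converse holds for every $X$ in $\cX$ if and only if $\cX$ does not
have large $\ga$-stars.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma:=\ga-2\beta=\ga\wedge(2-\ga)>0$.

(i): By \eqref{point},
$G(X_1,X_2)^2\le C(Z_1\wedge Z_2)^{\ga+\gamma}(Z_1\vee Z_2)^{\ga-\gamma}$.
Apply Lemma \ref{Lshell} and \eqref{cycle}.

(ii): If the converse fails, then $\cX$ has large $\ga$-stars by Lemma
\ref{Lfind}. Suppose on the other hand that $\cX$ has large $\ga$-stars. Choose
$(2^k,2^{-k})$-stars of radii $R_k$ with $R_1^\ga\ge2$ and
$R_{k+1}^\ga\ge2R_k^\ga$, and use Lemma \ref{Lmix} with $\pi_k:=R_k^{-\ga}$.
Then
\begin{equation}
\DV(X)\le C\sum_k2^{-k}+C\sum_k\sum_{j<k}(R_j/R_k)^{\gamma}.
\end{equation}
Since arbitrarily large radii are available, we may also require
$R_k^\gamma\ge2^k\sum_{j<k}R_j^\gamma$ when choosing $R_k$. Then
$\DV(X)<\infty$. However, $\P(\norm X\ge R_k/2)\ge R_k^{-\ga}$, so
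\eqref{tail} fails and $\norm X\notin\LL$.
\end{proof}

\begin{example}
If $\ga<1$, then $2^{1/\ga}>2$, and the triangle inequality excludes stars with
small $\eps$. Hence, for $\ga<1$, \eqref{iff} holds in every separable metric
space.
\end{example}

\begin{example}
In the hyperbolic plane, two points at distance $R$ from $o$ that subtend an
angle $t$ have a distance $d$ given by $\sinh(d/2)=\sinh R\,\sin(t/2)$. Let
$\ga\ge1$, and take $N$ such points with consecutive angles
$N^{-1}\exp\bigl((2^{1/\ga-1}-1)R\bigr)$. For fixed $N$, their distances are
$2^{1/\ga}R+O(1)$ as $R\to\infty$. Thus \eqref{iff} fails in the hyperbolic
plane for every $\ga\in[1,2)$.
\end{example}

\section{Banach spaces}\label{S4}

To produce stars from separated sets, we have to make the distances nearly
equal and to locate a suitable centre. The following compactness argument does
both. The function $\tau$ is a version of the types of Krivine and Maurey
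\cite{KM}.

\begin{lemma}\label{Ltype}
Let $E$ be an infinite-dimensional Banach space, $K:=K_f(E)$, and let $W$ be a
finite-dimensional subspace. There is a sequence $(u^{(n)})$ in the unit ball
such that
\begin{equation}\label{tau}
\tau(z):=\lim_{n\to\infty}\norm{u^{(n)}-z}
\end{equation}
exists for all $z\in W$ and has the following property. For every $N$, every
$\eta>0$ and every finite $F\subset W$, there are $u_1,\dots,u_N\in E$ with
\begin{equation}\label{approx}
\bigl|\norm{u_i-u_j}-K\bigr|\le\eta\quad(i\ne j),\qquad
\bigl|\norm{u_i-z}-\tau(z)\bigr|\le\eta\quad(z\in F).
\end{equation}
\end{lemma}

\begin{proof}
Fix $n\ge2$. The unit ball has arbitrarily large $(K-1/n)$-separated subsets,
while its $(K+1/n)$-separated subsets have bounded size. By Ramsey's theorem,
it has arbitrarily large subsets in which all distances are within $1/n$ of
$K$.

The functions $z\mapsto\norm{u-z}$, $\norm u\le1$, are uniformly bounded and
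$1$-Lipschitz on the compact set $\{z\in W:\norm z\le n\}$, so they form a
totally bounded family there. By the pigeonhole principle, there is a set $U_n$
of $n$ points as above whose functions differ by at most $1/n$ on this compact
set. Pick $u^{(n)}\in U_n$, and use the Arzel\`a--Ascoli theorem to pass to a
subsequence along which \eqref{tau} holds. Then \eqref{approx} holds for any
$N$ points of $U_n$, with $n$ large in the subsequence.
\end{proof}

By \eqref{tau}, $\tau$ is convex and $1$-Lipschitz, with $\tau(0)\le1$ and
$\tau(z)\ge\norm z-1$.

\begin{lemma}\label{LK}
Let $\ga>0$. A Banach space $E$ has large $\ga$-stars if and only if
$K_f(E)^\ga\ge2$. In this case it has $(N,\eps)$-stars of every radius, for all
$N$ and $\eps$.
\end{lemma}

\begin{proof}
Dividing an $(N,\eps)$-star of radius $R$ by $(1+\eps)R$ gives a
$(2^{1/\ga}-\eps)/(1+\eps)$-separated set in the unit ball. Hence large
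$\ga$-stars imply $K\ge2^{1/\ga}$.

Conversely, let $s:=2^{-1/\ga}K\ge1$, and apply Lemma \ref{Ltype} with
$\dim W=1$. By continuity, $\tau(w)=s$ for some $w\in W$. Take $F=\{w\}$ and
$\eta=\eps$ in \eqref{approx}. The points $R(u_i-w)/s$ form an $(N,\eps)$-star
of radius $R$.
\end{proof}

\begin{theorem}\label{Tbanach}
Let $E$ be a separable Banach space and let $0<\ga<2$.
\begin{enumerate}
\item If $K_f(E)^\ga<2$, then \eqref{iff} holds for every $X$ in $E$.
\item If $K_f(E)^\ga\ge2$, then for every gauge $\varphi$ there is a random
variable $X$ in $E$ such that
\begin{equation}
\DV(X)<\infty\qquad\text{and}\qquad
\E\bigl[\norm X^{(2\ga-2)\vee0}\varphi(\norm X)\bigr]=\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Combine Theorem \ref{Tmetric} and Lemma \ref{LK}.

(ii): We choose the data in Lemma \ref{Lmix} recursively. Given those with
index less than $k$, let $B_k:=1+\sum_{j<k}\pi_jR_j^{2\ga-2\beta}$. Choose
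$R_k\ge1$, larger than the earlier radii, such that
$\varphi(R_k/2)\ge2^kB_k$, and let
\begin{equation}
\pi_k:=2^{-k}B_k^{-1}R_k^{-2\beta}\le2^{-k}.
\end{equation}
Then use Lemma \ref{LK} to choose a star of radius $R_k$ with
$\eps_k^2+1/N_k\le R_k^{-2\ga}$. The $k$th term in each of the two sums in
\eqref{mix} is at most $2^{-k}$, so $\DV(X)<\infty$. On the other hand,
\begin{equation*}
\E\bigl[\norm X^{2\beta}\varphi(\norm X)\bigr]
\ge\sum_k\pi_k(R_k/2)^{2\beta}\varphi(R_k/2)\ge\sum_k4^{-\beta}=\infty .
\qedhere
\end{equation*}
\end{proof}

In a Hilbert space, $\sum_{i,j=1}^N\norm{x_i-x_j}^2\le2N\sum_i\norm{x_i}^2$,
and thus $K\le\sqrt2$. This gives the answer to \cite[Problem 9.10]{Janson}.

\begin{corollary}
If $0<\ga<2$, then \eqref{iff} holds in every separable Hilbert space and in
every finite-dimensional normed space.
\end{corollary}

In particular, for $1<\ga<2$ the optimal condition in
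\cite[Problem 9.7]{Janson} is $\LL$, which is weaker than $L^{\ga,2}$.

\begin{corollary}
Let $\ga=1$. Then \eqref{iff} holds in a separable Banach space $E$ if and only
if $E$ is P-convex. If it is not, then for every gauge $\varphi$ there is an
$X$ in $E$ with $\operatorname{dvar}_1(X)<\infty$ and
$\E\varphi(\norm X)=\infty$.
\end{corollary}

Kottman \cite{Kottman} proved that uniformly convex spaces and uniformly smooth
spaces are P-convex, and that P-convex spaces are reflexive. The second
alternative thus includes all non-reflexive spaces, for example $C[0,1]$.

\section{Smooth spaces and $L^p$}\label{S5}

The exponent $2\ga-2$ comes from pairs of points in different stars. In a
smooth space we can remove their contribution.

The norm of $E$ is \emph{uniformly G\^ateaux differentiable} if, for each
$x\in E$,
\begin{equation}\label{UG}
\omega_x(h):=\sup_{\norm u=1}\bigl(\norm{u+hx}+\norm{u-hx}-2\bigr)=o(h)
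\qquad\text{as }h\searrow0 .
\end{equation}
This holds in every uniformly smooth space. In the proof below, distances to
new points are corrected by slightly moving the old ones. Perturbations of this
kind are familiar from constructions of equilateral sets, see \cite{SV,FOSS}.

\begin{theorem}\label{Tsmooth}
Let $E$ be a separable Banach space with a uniformly G\^ateaux differentiable
norm, and let $\ga>0$ satisfy $K_f(E)^\ga>2$. Then for every real random
variable $Z$ there is an $X$ in $E$ such that $\DV(X)<\infty$ and
$\P(\norm X>t)\ge\P(Z>t)$ for all $t$.
\end{theorem}

\begin{proof}
Note that $\ga>1$, since $K\le2$, and that $s:=2^{-1/\ga}K>1$. Choose
$0<r_1<r_2<\cdots$ tending to infinity with $\P(Z>r_k)\le2^{-k}$. We shall find
numbers $a_k\ge1$ and disjoint finite sets $S_k\subset E$ with
$|S_k|\ge a_k^2$ such that
\begin{equation}\label{goal}
\norm y\ge r_k+1,\qquad \bigl|\norm{x-y}^\ga-a_j-a_k\bigr|\le1
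\end{equation}
for all $j,k\ge1$ and all distinct $x\in S_j$ and $y\in S_k$.

This suffices. Let $X$ be uniform on $S_k$ with probability $2^{-k}$. Then
$\norm X>r_1$, and for $r_k\le t<r_{k+1}$ we have
$\P(\norm X>t)\ge2^{-k}\ge\P(Z>t)$. Moreover, if $a:=a_k$ on $S_k$, then the
function $g$ in \eqref{cycle} satisfies
\begin{equation}
\E g(X_1,X_2)^2\le1+\sum_k4^{-k}\frac{4a_k^2}{|S_k|}<\infty .
\end{equation}

We construct the sets in stages. After stage $k$ we have $a_1,\dots,a_k$ and
sets $S_1,\dots,S_k$ that satisfy \eqref{goal} with strict inequalities. At
stage $k$ each earlier point is moved by less than $2^{-k}$. Hence every point
converges, and the limits satisfy \eqref{goal}. They remain distinct, since
$a_j+a_k-1\ge1$.

\emph{Step 1: a centre.} At stage $k$, let $V$ be the linear span of the
existing points, choose $e\notin V$, and apply Lemma \ref{Ltype} to
$W:=V+\bbR e$. The function $t\mapsto\min_{v\in V}\tau(te+v)$ is continuous, is
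at most $1$ at $t=0$, and tends to infinity with $t$. It therefore takes the
value $s$, so there is $w\in W$ such that
\begin{equation}\label{min}
\tau(w)=s\le\tau(w+v),\qquad v\in V.
\end{equation}
Since $\omega_x$ is convex and $\omega_x(0)=0$, we have
$r\omega_x(h/r)\le\omega_x(h)$ for $r\ge1$. Using this with
$r=\norm{u^{(n)}-w}\to s>1$, we obtain from \eqref{tau} that
$\tau(w+hx)+\tau(w-hx)\le2s+\omega_x(h)$. By \eqref{min} and \eqref{UG}, for
each $x\in V$,
\begin{equation}\label{flat}
s\le\tau(w+x/R)\le s+o(1/R)\qquad\text{as }R\to\infty .
\end{equation}

\emph{Step 2: moving the old points.} Let $R$ be large and $a_k:=(Rs)^\ga$. For
$x\in S_j$ with $j<k$, put $z:=w+x/R$ and
\begin{equation}
\sigma:=(a_j+a_k)^{1/\ga}/R=s+O(R^{-\ga})=s+o(1/R).
\end{equation}
The convex function $f(\theta):=\tau(\theta z)$ has $f(1)-f(0)\ge s-1$. Thus,
for $0\le t\le1$,
\begin{equation}
f(1-t)\le f(1)-t(s-1),\qquad f(1+t)\ge f(1)+t(s-1).
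\end{equation}
Since $f(1)-\sigma=o(1/R)$ by \eqref{flat}, there is $\theta=1+o(1/R)$ with
$f(\theta)=\sigma$. Move $x$ to $x':=\theta x+R(\theta-1)w$. Then $x'\to x$ as
$R\to\infty$, and since $w+x'/R=\theta z$,
\begin{equation}\label{moved}
R\,\tau(w+x'/R)=(a_j+a_k)^{1/\ga}.
\end{equation}
Now fix $R>r_k+1$ so large that all these finitely many moves are shorter than
$2^{-k}$ and preserve the earlier strict inequalities.

\emph{Step 3: the new points.} Take $N\ge a_k^2$, and let $F$ consist of $w$
and all the points $w+x'/R$. With $u_i$ from \eqref{approx}, let $S_k$ consist
of the points $y_i:=R(u_i-w)$. By \eqref{min} and \eqref{moved}, up to errors
of at most $R\eta$,
\begin{equation*}
\norm{y_i}=Rs,\qquad \norm{y_i-y_l}=(2a_k)^{1/\ga}\quad(i\neq l),\qquad
\norm{y_i-x'}=(a_j+a_k)^{1/\ga}.
\end{equation*}
For small $\eta$, \eqref{goal} holds with strict inequalities, which completes
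stage $k$.
\end{proof}

For $\ell^p$ and $L^p$ we can treat the critical exponent too.

\begin{theorem}\label{TLp}
Let $1<p<\infty$, let $E$ be $\ell^p$ or $L^p[0,1]$, and let
$r:=\min(p,p/(p-1))$.
\begin{enumerate}
\item If $0<\ga<r$, then \eqref{iff} holds for every $X$ in $E$.
\item If $\ga\ge r$, then for every gauge $\varphi$ there is an $X$ in $E$ with
$\DV(X)<\infty$ and $\E\varphi(\norm X)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is known that $K_f(E)=2^{1/r}$; we recall why. The upper bound follows from
the inequality
\begin{equation}
\sum_{i,j=1}^N\norm{x_i-x_j}^r\le2N\sum_{i=1}^N\norm{x_i}^r,
\end{equation}
see \cite[\S15]{WW}. (It is obtained by interpolating between the case $p=r=2$
and the trivial cases $p\in\{1,\infty\}$, $r=1$.) For the lower bound, $\ell^p$
contains arbitrarily large sets of finitely supported unit vectors with all
distances equal to $2^{1/r}$: basis vectors if $p\le2$, and the normalized rows
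of a Hadamard matrix if $p>2$. Also, $\ell^p$ embeds isometrically in $L^p$.

Since $E$ is uniformly smooth, Theorems \ref{Tbanach} and \ref{Tsmooth} give
the result for $\ga\ne r$.

Let $\ga=r$. Use multiples of the sets just described as stars, placing
different stars on disjoint sets of coordinates. Since $\ga\le p$, for
$x\in S_j$ and $y\in S_k$ with $j<k$,
\begin{equation}
0\le G(x,y)=R_j^\ga+R_k^\ga-(R_j^p+R_k^p)^{\ga/p}\le R_j^\ga .
\end{equation}
Hence \eqref{mix} holds with $\beta$ replaced by $0$. The construction in the
proof of Theorem \ref{Tbanach}(ii), with the same replacement, gives $X$.
\end{proof}

\begin{remark}
It is essential that $K_f$ is defined by finite sets. For $p>2$, the
corresponding constant for infinite sequences in $\ell^p$ is only $2^{1/p}$.
\end{remark}

\section{Optimality of the exponent $2\ga-2$}\label{S6}

We construct a space in which all stars with many points, after scaling, lie
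near one family of corners of the unit ball. At these corners, the correction
used in Section \ref{S5} is impossible.

Fix $\ga_0\in(1,2)$, and let
\begin{equation}
\kappa:=2^{1/\ga_0}\in(\sqrt2,2),\qquad b:=(2-\kappa)/\kappa,\qquad
c:=\kappa-1 .
\end{equation}
Thus $0<b<\frac12$, $0<c<1$ and $c+b\kappa=1$. Let $E_\kappa$ be
$\bbR\times\ell^2$ with the norm
\begin{equation}\label{norm}
\norm{(s,u)}:=\max\Bigl(|s|+b\norm u_2,\ \sup_n|s+u_n|\Bigr).
\end{equation}
This is a relative of the norms $\norm u_2\vee t\norm u_\infty$ on $\ell^2$,
whose P-convexity was proved by Maluta \cite{Maluta}. We have
$|s|+b\norm u_2\le\norm{(s,u)}\le|s|+\norm u_2$, so $E_\kappa$ is isomorphic to
Hilbert space. With $\psi(u):=b\norm u_2\vee\sup_nu_n$, we can write
\eqref{norm} as
\begin{equation}\label{norm2}
\norm{(s,u)}=\bigl(s+\psi(u)\bigr)\vee\bigl(-s+\psi(-u)\bigr).
\end{equation}
Let $(e_n)$ be the standard basis of $\ell^2$ and let $v_n:=(c,-\kappa e_n)$.
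Then $\norm{v_n}=1$, and $\norm{v_n-v_m}=\kappa$ for $n\ne m$.

\begin{lemma}\label{Lcorner}
For every $\eta>0$ there are $\eps>0$ and $N_0$ such that any
$(\kappa-\eps)$-separated set in the unit ball of $E_\kappa$ has at most $N_0$
points at distance more than $\eta$ from $\{\pm v_n:n\ge1\}$. Furthermore,
$K_f(E_\kappa)=\kappa$.
\end{lemma}

\begin{proof}
Let $\eps$ be so small that $\kappa-3\eps>\sqrt2$. Call a point $(s,u)$ of the
unit ball \emph{flat} if $\norm u_\infty<\kappa-3\eps$.

Suppose first that $(s,u)$ is not flat. After a change of sign,
$u_n\le-\kappa+3\eps$ for some $n$. Then $|s+u_n|\le1$ gives $s\ge c-3\eps$.
The inequality $s+b\norm u_2\le1$ now gives both
$\norm u_2\le\kappa+3\eps/b$ and $s\le c+3b\eps$. Hence
\begin{equation}
\norm{u+\kappa e_n}_2^2\le(\kappa+3\eps/b)^2-2\kappa(\kappa-3\eps)+\kappa^2
=O(\eps),
\end{equation}
and $\norm{(s,u)-v_n}\le\eta$ if $\eps$ is small enough.

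It remains to bound the size of a $(\kappa-\eps)$-separated set of flat points
$(s^i,u^i)$. By the pigeonhole principle, we may assume that
$|s^i-s^j|\le\eps$ for all $i,j$. Then each pair satisfies
\begin{equation}
b\norm{u^i-u^j}_2\ge\kappa-2\eps\qquad\text{or}\qquad
\norm{u^i-u^j}_\infty\ge\kappa-2\eps .
\end{equation}
By Ramsey's theorem, it is enough to consider sets in which all pairs satisfy
the same alternative. For the first alternative, the size is bounded because
the vectors $bu^i$ lie in the unit ball of $\ell^2$, and $\kappa-2\eps>\sqrt2$.

For the second, let $T_i:=\{n:|u^i_n|>\eps\}$, so that
$|T_i|\le D:=(b\eps)^{-2}$. For $i\ne j$, take $n$ with
$|u^i_n-u^j_n|\ge\kappa-2\eps$. By flatness, $n\in T_i\cap T_j$, and $u^i_n$
and $u^j_n$ have opposite signs. We finish by a standard counting argument. If
$\xi_n$ are independent uniform signs, then the events
$\{\xi_n=\operatorname{sgn}u^i_n\text{ for all }n\in T_i\}$ are disjoint, and
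each has probability at least $2^{-D}$. Thus there are at most $2^D$ points.

Finally, $K\ge\kappa$ because of the points $v_n$. Conversely, any
$\kappa$-separated set of $N_0+3$ points in the unit ball has two points within
$\eta$ of points $\pm v_n$ with the same sign. Their distance is at most
$\kappa+2\eta$, and $\eta$ is arbitrary.
\end{proof}

Fix an integer $M\ge(6/b)\vee(32/c)$. The next lemma shows that no point is
nearly equidistant from the origin and from many corners on each of three
separated scales.

\begin{lemma}\label{Lthree}
Let $R_1,R_2,R_3>0$ with $R_{j+1}\ge4MR_j$, and let $I_1,I_2,I_3$ be sets of
$M^2$ indices each. For every $y\in E_\kappa$ there are $j$ and $n\in I_j$ such
that
\begin{equation}
\bigl|\norm{y-R_jv_n}-\norm y\bigr|>cR_j/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y=(s,u)$, $\rho:=\norm u_2$ and $H_\pm:=\pm s+\psi(\pm u)$. Thus
$\norm y=H_+\vee H_-$. Let $\Delta:=H_+-H_-$. Call $R>0$ \emph{balanced} if
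there is a set $I$ of $M^2$ indices such that
\begin{equation}\label{bal}
\bigl|\norm{y-Rv_n}-\norm y\bigr|\le cR/4,\qquad n\in I.
\end{equation}
We claim that a balanced $R$ satisfies
\begin{equation}\label{two}
\rho/M<R<4\rho\qquad\text{or}\qquad 2\Delta/(3c)\le R\le2\Delta/c .
\end{equation}
Each of these two intervals contains at most one $R_j$, so the claim proves the
lemma. Consider $R$ outside the first interval.

\emph{Case 1: $R\ge4\rho$.} By \eqref{norm2},
\begin{equation}
\norm{(s,0)-Rv_n}=(s-cR+\kappa R)\vee(-s+cR+b\kappa R)=|s|+R .
\end{equation}
Since $\norm{y-(s,0)}\le\rho$, we get
$\norm{y-Rv_n}-\norm y\ge R-2\rho\ge R/2$ for every $n$. Thus $R$ is not
balanced.

\emph{Case 2: $R\le\rho/M$.} Suppose that \eqref{bal} holds. Choose $n\in I$
with $|u_n|\le\rho/M$, and let $u':=u+\kappa Re_n$, so that
$y-Rv_n=(s-cR,u')$. Then
\begin{equation}
\bigl|\norm{u'}_2-\rho\bigr|\le\frac{2\kappa R|u_n|+\kappa^2R^2}{\rho}
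\le\frac{8R}M\le\frac{cR}4 .
\end{equation}
Moreover, $|u_n|$ and $|u'_n|$ are at most $3\rho/M\le b\rho/2$, while
$\norm{u'}_2\ge\rho/2$. The $n$th coordinate may therefore be omitted from the
suprema in $\psi(\pm u)$ and $\psi(\pm u')$. The other coordinates of $u$ and
$u'$ agree, so $|\psi(\pm u')-\psi(\pm u)|\le cR/4$. By \eqref{norm2} and
\eqref{bal}, the number
\begin{equation}
Q:=\bigl((H_+-cR)\vee(H_-+cR)\bigr)-(H_+\vee H_-)
\end{equation}
satisfies $|Q|\le cR/2$. If $\Delta\le0$, then $Q=cR$, which is impossible.
Hence $\Delta>0$ and $Q=(-cR)\vee(cR-\Delta)$. It follows that
$|cR-\Delta|\le cR/2$, which is the second alternative in \eqref{two}.
\end{proof}

\begin{theorem}\label{Topt}
Let $1<\ga_0<2$ and $\kappa=2^{1/\ga_0}$. The space $E_\kappa$ is isomorphic to
Hilbert space and has $K_f(E_\kappa)^{\ga_0}=2$. There is $\ga_1\in(\ga_0,2)$
such that, for $\ga_0\le\ga\le\ga_1$ and every $X$ in $E_\kappa$,
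\begin{equation}\label{forced}
\DV(X)<\infty\implies\E\norm X^{2\ga-2}<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Only \eqref{forced} remains to be shown. Take $\eps$ and $N_0$ from Lemma
\ref{Lcorner} with $\eta:=c/8$; we may assume $\kappa-\eps>1$. Choose
$\ga_1\in(\ga_0,2)$ with $2^{1/\ga_1}>\kappa-\eps$. Let
$\ga_0\le\ga\le\ga_1$ and $\DV(X)<\infty$. If $\norm X\in\LL$, the conclusion
follows from \eqref{tail}, since $2\ga-2<\ga$. Assume therefore that
$\norm X\notin\LL$.

Since $2^{1/\ga}>\kappa-\eps$, Lemma \ref{Lfind} gives arbitrarily large $R$
for which $R^{-1}\Gamma$ contains a $(\kappa-\eps)$-separated set of
$N_0+2M^2$ points in the unit ball. At least $2M^2$ of them are within $\eta$
of some $\pm v_n$, and no two are within $\eta$ of the same one. Hence there
are a sign and $M^2$ indices $n$ such that $\Gamma$ contains a point within
$\eta R$ of $\pm Rv_n$. One of the signs occurs for arbitrarily large $R$.
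Replacing $X$ by $-X$ if necessary, we may assume that it is $+$.

Fix $z_0\in\Gamma$, and choose three such values $R_1,R_2,R_3$ with
$\eta R_1\ge\norm{z_0}+1$ and $R_{j+1}\ge4MR_j$. Let $S\subset\Gamma$ be the
finite set of the corresponding points. By Lemma \ref{Lthree}, for every
$y\in E_\kappa$ there are $z\in S$ and $j$ such that
\begin{equation}
\bigl|\norm{y-z}-\norm{y-z_0}\bigr|\ge cR_j/4-\eta R_j-\norm{z_0}\ge1 .
\end{equation}
By the mean value theorem, when $\norm y$ is large enough,
\begin{equation}
\max_{z\in S}\bigl|\norm{y-z}^\ga-\norm{y-z_0}^\ga\bigr|
\ge\ga(\norm y/2)^{\ga-1}.
\end{equation}
With $y=X$, the left-hand side belongs to $L^2$ by \eqref{diff}. Hence
$\norm X^{\ga-1}\in L^2$.
\end{proof}

Taking $\ga=\ga_0$, we see that the gauge in Theorem \ref{Tbanach}(ii) cannot
be omitted for any $\ga\in(1,2)$. Taking $\ga_0<\ga\le\ga_1$, so that
$K^\ga>2$, we see that Theorem \ref{Tsmooth} is false without the smoothness
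assumption.

\begin{problem}
Let $1<\ga<2$. For a Banach space $E\ne\{0\}$, let $m(E)$ be the supremum of
all $q\ge0$ such that $\DV(X)<\infty$ implies $\E\norm X^q<\infty$. We have
shown that $m(E)\in[0,2\ga-2]\cup\{\ga\}$, and that the values $0$, $2\ga-2$
and $\ga$ occur. Which values in $(0,2\ga-2)$ occur?
\end{problem}

\end{document}
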